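\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\calB}{\mathcal B}
\newcommand{\calC}{\mathcal C}
\newcommand{\calJ}{\mathcal J}
\newcommand{\calN}{\mathcal N}
\newcommand{\calU}{\mathcal U}
\newcommand{\WPA}{\textsf{WPA}}
\newcommand{\ESA}{\textsf{ESA}}
\newcommand{\GSA}{\textsf{GSA}}

\begin{document}

\title{Which Dependency Graphs Make\\ Coflow Scheduling Hard?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multi-stage job in a data center is a set of coflows ordered by a directed acyclic graph (DAG). The known approximation ratios for scheduling such jobs on a switch grow with the number of servers or with the depth of the DAG. We ask which classes of DAGs allow a constant ratio for arbitrary traffic. We answer this for every class that is closed under deleting coflows while keeping implied dependencies.

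Let $\lambda\ge1$ be the supremum of the lengths for which the class contains arbitrarily many parallel chains of that length. Unless P${}={}$NP, makespan and total weighted completion time have polynomial-time constant-factor approximations exactly when $\lambda$ is finite. If there are no $k+1$ parallel chains of $\ell+1$ coflows, we obtain ratio $O(k\ell)$ in polynomial time, and ratio $O(\ell)$ in quasi-polynomial time for fixed $k$. Together with a hardness result, this shows that the best quasi-polynomial-time ratio for the class is $\Theta(\lambda)$ when $\lambda$ is finite, unless NP has quasi-polynomial-time algorithms. We also determine for every individual DAG, within a factor of $4$, the worst gap over all switch sizes and demands between the optimal makespan and the usual load and critical-path bounds.
\end{abstract}

\section{Introduction}
A data-parallel application alternates between local computation and the exchange of intermediate data. The transfers of one exchange form a \emph{coflow}~\cite{CS12}, which is complete only when all of them are. An application with several exchanges is a DAG of coflows, in which a coflow may start only after its predecessors have completed. The network is modeled as an $m\times m$ switch. The goal is to minimize the makespan or the total weighted completion time of the jobs.

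Shafiee and Ghaderi~\cite{SG20} organize this problem by the shape of the DAG. They schedule a single path optimally, give one approximation ratio for rooted trees and another for general DAGs, and construct a DAG with $\mu$ coflows on which the standard lower bounds are too small by a factor $\Omega(\sqrt\mu)$. The shape of a job is set by its program, while its traffic depends on the data. It is therefore natural to ask: \emph{which shapes allow a constant approximation ratio, whatever the traffic and the size of the switch?}

We show that there is only one obstruction, namely many long chains of coflows that run in parallel. The length of these chains also determines the best ratio attainable in quasi-polynomial time, up to an absolute constant. Thus collections of paths, the simplest shapes in~\cite{SG20}, are hard to approximate. The DAGs of the gap example in~\cite{SG20} admit a constant ratio for all demands.

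\subsection{Related Work}
Tian et al.~\cite{Tian18} gave an $O(m)$-approximation for multi-stage jobs. The ratio in~\cite{SG20} is $O(\mu\log m/\log\log m)$, where $\mu$ is the maximum number of coflows in a job. For rooted trees it is $\sqrt\mu$ times logarithmic factors. Chen~\cite{Chen22} obtained $O(H)$, where $H$ is the number of coflows on a longest path. These ratios are constant only when the switch or the depth is bounded. Our $O(k\ell)$ bound contains $O(H)$ as the case $k=1$, $\ell=H$, and it stays constant on many classes of unbounded depth and width.

If every coflow is one packet sent from a server to itself, the problem is unit-length unique-machine precedence scheduling~\cite{Davies22}. Guruswami, Ren and Tang~\cite{GRT26} proved that this problem is NP-hard to approximate within any constant, using a hypergraph coloring theorem of Guruswami and Lee~\cite{GL18}. Merging the parallel bridge tasks of their construction into coflows already rules out a constant ratio for path jobs of unbounded length. Our reduction adapts theirs and adds the exact dependence of the makespan ratio on the path length. For one-stage jobs, the $2-\epsilon$ hardness of weighted completion time is due to Sachdeva and Saket~\cite{SS13}.

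Machine scheduling has many results for particular shapes, such as interval orders~\cite{PY79} and forests~\cite{KMPS09}; see the survey~\cite{PB15}. We know of no earlier classification of all hereditary classes, either for coflows or for unique-machine scheduling.

We borrow three further ideas. Our lower bound is the recursive earliest-start bound of Langevin and Cerny~\cite{LC96}, restated for ports. Chudnovsky, Ajaykrishnan and Lokshtanov~\cite{CAL25} showed that excluding the complement of a disjoint union of cliques characterizes the hereditary graph classes with quasi-polynomial families of ``containers''. Lemma~\ref{lem:cover} is an analogue for orders. For weighted completion time we use the standard relaxation and geometric grouping, as in~\cite{HSSW97,SG20}.

\subsection{Main Contributions}
Call an instance \emph{$(k,\ell)$-narrow} if it has no $k+1$ mutually unrelated chains of $\ell+1$ coflows each. Let $N$ be the total number of coflows. All our algorithms are deterministic.
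\begin{enumerate}[leftmargin=*,label=\arabic*.]
\item On $(k,\ell)$-narrow instances, we give a combinatorial polynomial-time $12k\ell$-approximation for makespan (Theorem~\ref{thm:esa}). We also give a $48(\ell+1)$-approximation whose running time is $N^{O(k\log^3N)}$ times a polynomial (Theorem~\ref{thm:gsa}).
\item We obtain ratios $O(k\ell)$ and $O(\ell)$, within the same time bounds, for total weighted completion time with release times (Theorem~\ref{thm:weighted}).
\item For path jobs with $\ell\ge2$ coflows, ratios $\ell-\epsilon$ for makespan and $2\ell-\epsilon$ for total completion time are NP-hard (Theorem~\ref{thm:hard}). Combined with the algorithms, this classifies all hereditary classes of dependency graphs (Corollary~\ref{cor:main}).
\item Fix any DAG, and let $z$ be the fewest chains and antichains that cover it. Over all switch sizes and demands, the worst ratio of the optimal makespan to the larger of the two lower bounds of~\cite{SG20} lies between $z/4$ and $z$ (Theorem~\ref{thm:gap}).
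\end{enumerate}

\section{Model and Problem Statement}
\textit{Network Model:} We use the model of~\cite{SG20}. The switch has $m$ sender ports and $m$ receiver ports, all of unit capacity, and $m$ is part of the input. In our constructions, a \emph{link} is a sender--receiver pair that shares no port with any other link.

\textit{Job Model:} There is a set $\calN$ of jobs. Job $j$ is a nonempty set $V_j$ of coflows with a DAG on them. A coflow is a nonzero $m\times m$ matrix of nonnegative integers, written in binary. Each nonzero entry is a \emph{flow}, and its value is the number of packets. Let $V=\bigcup_jV_j$ and $N=|V|\ge2$. We write $c\prec c'$ if a directed path leads from $c$ to $c'\neq c$, and call $(V,\prec)$ the \emph{dependency order}.

\textit{Scheduling Constraints:} Slot $t\ge1$ is the time interval $(t-1,t]$. Each port handles at most one packet per slot. The start time $S_c$ of a coflow is the beginning of its first slot, and its completion time $C_c$ is the end of its last slot. We require $C_c\le S_{c'}$ whenever $c\prec c'$. A schedule is given by listing time intervals for each flow.

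\textit{Optimization Objective:} Job $j$ completes at $C_j=\max_{c\in V_j}C_c$. The first objective is the makespan $\max_jC_j$, whose optimum is denoted by $\OPT$. The second is $\sum_jw_jC_j$ for positive weights $w_j$. For the second objective, job $j$ may have an integer release time $\rho_j\ge0$ before which it cannot start.

\section{Definitions and Preliminaries}
\subsection{Definitions}
A \emph{chain} is a set of pairwise comparable coflows, and an \emph{antichain} is a set of pairwise incomparable ones. The \emph{height} of an order is the largest number of coflows in a chain.

\begin{definition}[Load and Critical Path]
Let $d_i^c$ be the number of packets of coflow $c$ that use port $i$. For $X\subseteq V$, let $\Delta(X)=\max_i\sum_{c\in X}d_i^c$. Let $\Delta=\Delta(V)$, and let $T$ be the maximum of $\sum_{c\in Q}\Delta(\{c\})$ over all chains $Q$.
\end{definition}

Both $\Delta$ and $T$ are lower bounds on $\OPT$. An antichain $X$ whose predecessors are complete can be scheduled in $\Delta(X)$ slots, in polynomial time, by a Birkhoff--von Neumann decomposition~\cite{LL78}.

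\begin{definition}[Narrow Orders]
Two chains are \emph{parallel} if they are disjoint and no coflow of one is comparable with a coflow of the other. For integers $k,\ell\ge1$, an order is \emph{$(k,\ell)$-narrow} if it has no $k+1$ pairwise parallel chains of $\ell+1$ coflows each. We write $P_{k,\ell}$ for the order formed by $k$ pairwise parallel chains of $\ell$ coflows each.
\end{definition}

\begin{definition}[Parallel Depth of a Class]
A class $\calC$ of finite orders is \emph{hereditary} if it is closed under isomorphism and under restriction to a subset. Its \emph{parallel depth} is
\[
\lambda(\calC)=\sup\big(\{1\}\cup\{\ell: P_{k,\ell}\in\calC\text{ for all }k\}\big).
\]
\end{definition}

Orders of height at most $\ell$ are $(1,\ell)$-narrow. Orders with no antichain of $k+1$ coflows are $(k,1)$-narrow. The $(1,1)$-narrow orders are exactly the interval orders~\cite{Fish70}.

For another example, take an iterative job made of rounds of height at most $\ell$, each round wholly preceding the next. A chain of $\ell+1$ coflows meets two rounds, so it is parallel to no other chain in the job. Hence $k$ such jobs, together with any number of jobs of height at most $\ell$, form a $(k,\ell)$-narrow instance. The number and the width of the rounds are unrestricted.

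\subsection{Complexity of Scheduling Path Jobs}
\begin{theorem}\label{thm:hard}
Fix $\ell\ge2$ and $\epsilon>0$. Consider instances in which every job is a path of $\ell$ coflows, all flow sizes and weights are one, and all release times are zero. It is NP-hard to approximate the makespan within $\ell-\epsilon$, or the total completion time within $2\ell-\epsilon$.
\end{theorem}
\begin{proof}
We use \cite[Theorem~1.1]{GL18}. It states that for all integers $p,Q\ge2$ and every $\delta>0$, it is NP-hard to distinguish the following two cases for a $Qp$-uniform hypergraph.
\begin{itemize}[leftmargin=*]
\item \emph{Yes:} some $p$-coloring of the vertices has every color at least $Q-1$ times in every edge.
\item \emph{No:} every set with at least a $\delta$ fraction of the vertices contains an edge.
\end{itemize}
Take $p$ large, $Q=p^2$, $K=p^3$ and $\delta=1/(p(\ell K)^\ell)$. Create a link $(e,i)$ for every edge $e$ and every $i\in\{1,\dots,\ell\}$. Each vertex $v$ becomes a path job whose $i$-th coflow sends one packet on $(e,i)$ for every $e\ni v$. To keep it nonzero, every coflow also sends one packet on a private link.

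In the Yes case, a color occurs at most $A=Q+p-1$ times in an edge. Number the colors $1,\dots,p$ by nonincreasing class size, and divide time into blocks of $A$ slots. A job of color $\chi$ sends its $i$-th coflow in block $\chi+i-1$. In any block a link serves only one color, so this is feasible. The makespan is at most $(p+\ell-1)A$, and the average completion time is at most $(\frac{p+1}2+\ell-1)A$. As $p\to\infty$, these are $(1+o(1))K$ and $(\frac12+o(1))K$.

In the No case, take any schedule. Define the \emph{type} of a job to be the vector $(t_1,\dots,t_\ell)$ of completion times of its coflows, and put $t_0=0$. If all $K$ jobs of an edge $e$ have this type, then link $(e,i)$ carries $K$ packets during $(t_{i-1},t_i]$ for every $i$. Hence $t_\ell\ge\ell K$. So each type with $t_\ell<\ell K$ is shared by less than a $\delta$ fraction of the jobs. There are at most $(\ell K)^\ell$ such types. Therefore at least a $1-1/p$ fraction of the jobs complete at time $\ell K$ or later. Both claims follow for sufficiently large $p$.
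\end{proof}

The makespan bound is exact. An order of height $\ell$ splits into $\ell$ levels, and scheduling the levels in turn takes at most $\ell\Delta$ slots.

\section{Makespan Minimization for Narrow Dependency Graphs}
\subsection{{\WPA} (Window Packing Algorithm)}
Both makespan algorithms first give each coflow a tentative start time. Its tentative deadline is the earliest tentative start of a coflow $h$ steps further along a chain. These intervals may violate the dependencies, and {\WPA} repairs them at a cost proportional to $h$.

\begin{definition}[Labeling and Density]
A \emph{labeling with horizon $M$} is a map $a:V\to\{0,\dots,M\}$ such that $a(c)\le a(c')$ whenever $c\prec c'$. For $j\ge0$, let
\[
a_j(c)=\min\big(\{M\}\cup\{a(c_j):c=c_0\prec\dots\prec c_j\}\big),
\]
so that $a_0=a$. For $h\ge1$, let
\[
X_h(x,y)=\{c: a(c)\ge x,\ a_h(c)\le y\}.
\]
The labeling has \emph{$h$-density at most $\sigma$} if
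\begin{equation}\label{eq:density}
\Delta(X_h(x,y))\le\sigma(y-x)
\end{equation}
for all integers $0\le x\le y\le M$.
\end{definition}

\begin{algorithm}[!h]
\caption{{\WPA} for Turning a Labeling into a Schedule}
Given a labeling $a$, its horizon $M$, an integer $h\ge1$ and a rational $\sigma>0$:
\begin{enumerate}[leftmargin=*,label=\arabic*.]
\item Compute $p_c=\sum_{j=0}^{h-1}a_j(c)$ and $g_c=a_h(c)-a(c)$ for each coflow $c$.
\item Let the window $W_c$ be the set of slots $t$ with $6\sigma p_c<t\le6\sigma(p_c+g_c)$.
\item Take the coflows in nondecreasing order of $g_c$. Place the flows of $c$ one at a time, each in the earliest slots of $W_c$ in which both of its ports are free.
\end{enumerate}
\end{algorithm}

\subsection{{\ESA} (Earliest-Start Algorithm)}
Suppose that a lower bound $r(u)$ on the start time is known for every $u\in X$. Then $X$ cannot be completed before
\[
F(X)=\max_{v\in X}\Big[r(v)+\Delta\big(\{u\in X:r(u)\ge r(v)\}\big)\Big],
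\]
where $F(\varnothing)=0$. As in~\cite{LC96}, we apply this bound recursively.

\begin{algorithm}[!h]
\caption{{\ESA} for a $(k,\ell)$-Narrow Instance}
\begin{enumerate}[leftmargin=*,label=\arabic*.]
\item In topological order, set $r(c)=F(\{u:u\prec c\})$.
\item Set $L=F(V)$.
\item Run {\WPA} with $a=r$, $M=L$, $h=\ell$ and $\sigma=2k$.
\end{enumerate}
\end{algorithm}

\subsection{Performance Guarantee of {\ESA}}
\begin{theorem}\label{thm:esa}
On a $(k,\ell)$-narrow instance, {\ESA} runs in polynomial time and returns a feasible schedule of makespan at most $12k\ell L\le12k\ell\,\OPT$.
\end{theorem}
The proof is in Section~\ref{sec:pfesa}.

\begin{remark}
The parameters need not be known. For each $h\le N$, one can compute the least $\sigma$ for which $r$ satisfies~\eqref{eq:density}, since only $x,y\in r(V)\cup\{L\}$ matter. Using the $h$ that minimizes $\sigma h$ gives the guarantee for all valid pairs $(k,\ell)$ at once.
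\end{remark}

\section{Makespan Minimization with a Ratio Independent of $k$}
\subsection{{\GSA} (Guessed-Start Algorithm)}
The second algorithm searches for a labeling that imitates the start times of an optimal schedule. The parameter $k$ then affects only the size of the search.

An \emph{up-set} is a set of coflows that contains all successors of its members. The up-set \emph{generated} by $Z$ consists of $Z$ and all successors of its members. Let $\calB$ be the family of up-sets generated by at most $\nu=\lfloor2k\ln N\rfloor+1$ coflows.

Let $M$ be the least power of two with $M\ge2N$. A nested sequence of up-sets $V=U_0\supseteq\dots\supseteq U_M=\varnothing$ defines the labeling $a(c)=\max\{t:c\in U_t\}$ with horizon $M$. A \emph{test pair} is a pair $(x,y)$ in $\{0,\dots,M\}^2$ of the form $(t,t)$ or $(j2^s,(j+2)2^s)$, for integers $j,s\ge0$.

\begin{algorithm}[!h]
\caption{{\GSA} for a $(k,\ell)$-Narrow Instance}
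\begin{enumerate}[leftmargin=*,label=\arabic*.]
\item Set $\calU_0=\{V\}$ and $\calU_M=\{\varnothing\}$. Fill the lists $\calU_1,\dots,\calU_{M-1}$ by calling $\textsf{Expand}(0,M,V,\varnothing)$.

The call $\textsf{Expand}(x,y,U,U')$ does nothing if $y=x+1$. Otherwise let $t=(x+y)/2$. For each $B\in\calB$, it adds $U''=(B\cap U)\cup U'$ to $\calU_t$, and calls $\textsf{Expand}(x,t,U,U'')$ and $\textsf{Expand}(t,y,U'',U')$.
\item Among the nested sequences with $U_t\in\calU_t$ for all $t$, find one that minimizes the value $\sigma_0$ for which its labeling satisfies~\eqref{eq:density} on all test pairs, with $h=\ell+1$ and $\sigma=\sigma_0$.
\item Run {\WPA} on this labeling with $h=\ell+1$ and $\sigma=4\sigma_0$.
\end{enumerate}
\end{algorithm}

\subsection{Performance Guarantee of {\GSA}}
\begin{theorem}\label{thm:gsa}
On a $(k,\ell)$-narrow instance, {\GSA} returns a feasible schedule of makespan at most $48(\ell+1)\OPT$. It can be implemented in time $N^{O(k\log^3N)}$ times a polynomial in the input size.
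\end{theorem}
The proof is in Section~\ref{sec:pfgsa}.

\section{Total Weighted Completion Time Minimization}
\subsection{Grouping Jobs}\label{sec:group}
Let $d_i^j=\sum_{c\in V_j}d_i^c$, and let $L_j=F(V_j)$ be the bound that {\ESA} computes for job $j$ alone. Consider the linear program that minimizes $\sum_jw_jC_j$ subject to
\begin{align}
&\sum_{j\in\calJ}d_i^jC_j\ge\frac12\Big(\sum_{j\in\calJ}(d_i^j)^2+\Big(\sum_{j\in\calJ}d_i^j\Big)^2\Big),\label{eq:lp1}\\
&C_j\ge\rho_j+L_j,\label{eq:lp2}
\end{align}
for all ports $i$, sets $\calJ\subseteq\calN$ and jobs $j$. This is the relaxation of~\cite{SG20} with $L_j$ in place of the critical path. The inequalities~\eqref{eq:lp1} are valid and can be separated in polynomial time~\cite{Q93}. We can therefore compute an optimal solution $\tilde C$ in polynomial time.

For $b\ge0$, let $\calJ_b=\{j:2^{b-1}<\tilde C_j\le2^b\}$. Schedule each nonempty group $\calJ_b$ by {\ESA}, starting at time $36k\ell\,2^b$.

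\subsection{Separating the Deep Jobs}\label{sec:deep}
Call a job \emph{deep} if its height exceeds $\ell$. A $(k,\ell)$-narrow instance has at most $k$ deep jobs. The other jobs form a $(1,\ell)$-narrow instance, which we schedule as in Section~\ref{sec:group}.

For the deep jobs, try every permutation, and run {\GSA} on each of its prefixes. For $b=0,1,\dots$, select the longest prefix that is released by time $2^b$ and whose computed makespan is at most $2^b$. Execute its schedule in $(2^b,2^{b+1}]$, omitting jobs that are already complete. Stop when all deep jobs are complete, and keep the best permutation. Finally, give the odd slots to the schedule of the deep jobs and the even slots to the schedule of the other jobs.

\subsection{Performance Guarantees}
\begin{theorem}\label{thm:weighted}
Consider total weighted completion time with release times on $(k,\ell)$-narrow instances. The algorithm of Section~\ref{sec:group} is a polynomial-time $144k\ell$-approximation. The algorithm of Section~\ref{sec:deep} is a $384(\ell+1)$-approximation with the time bound of Theorem~\ref{thm:gsa}.
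\end{theorem}

We can now answer the question of the introduction.

\begin{corollary}\label{cor:main}
Let $\calC$ be a hereditary class and $\lambda=\lambda(\calC)$. For either objective, consider the instances whose dependency order lies in $\calC$.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item If $\lambda=\infty$, approximation within any constant is NP-hard.
\item If $\lambda<\infty$, there is a polynomial-time algorithm whose ratio depends only on $\calC$. There is also a quasi-polynomial-time algorithm with ratio $O(\lambda)$, where the implied constant is absolute.
\item If $2\le\lambda<\infty$, approximation within $\lambda-\epsilon$ is NP-hard for every $\epsilon>0$.
\end{enumerate}
\end{corollary}
The proofs are in Section~\ref{sec:pfw}.

\section{Discussion on Approximation Results}
The algorithms above cannot be analyzed against $\Delta$ and $T$ alone. To see this, consider the DAG of \cite[Lemma~2]{SG20}, on which $\OPT=\Omega(\sqrt\mu(\Delta+T))$ for suitable demands. It has $2K$ layers with positions $1,\dots,2K$, and we take $K\ge2$. The parents of position $p$, in the previous layer, are $p,\dots,p+K-1$ if $p\le K$, and $p-K+1,\dots,p$ otherwise.

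Every position other than $1$ and $2K$ is a parent of $K$ or $K+1$. Each of $K$ and $K+1$ is a parent of both, and every position has one of them as a parent. So a coflow in a position other than $1$ and $2K$ precedes every coflow that is at least three layers later. Two chains of four coflows that start in such positions are therefore not parallel. Neither are two chains that start in the same position. Hence the order is $(3,3)$-narrow, and {\ESA} is a $108$-approximation on it for all demands.

We next determine the quality of $\Delta$ and $T$ for every shape. For an order $P$, let $\gamma(P)$ be the supremum of $\OPT/\max\{\Delta,T\}$ over all switch sizes and all demands. Let $z(P)$ be the least number of sets, each a chain or an antichain, that partition $P$. This is the cochromatic number of the comparability graph of $P$.

\begin{theorem}\label{thm:gap}
Every dependency order $P$ satisfies $z(P)/4\le\gamma(P)\le z(P)$.
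\end{theorem}
\begin{proof}
\emph{Upper bound.} Partition $P$ into $\alpha$ antichains and $\beta$ chains, with $\alpha+\beta=z(P)$. Let $A$ be the union of the antichains, so $A$ has height at most $\alpha$. Whenever a coflow outside $A$ is available, run it alone. These steps take at most $\beta T$ slots in total. When there is no such coflow, all minimal unfinished members of $A$ are available. Run them together in at most $\Delta$ slots. This lowers the height of the unfinished part of $A$, so it happens at most $\alpha$ times. Thus $\OPT\le\alpha\Delta+\beta T$.

\emph{Lower bound.} Take a minimum fractional cover of $P$ by antichains and chains. Let $\alpha^*$ and $\beta^*$ be their total weights, and let $z^*=\alpha^*+\beta^*$. Among the coflows that receive weight at least $1/2$ from antichains, every chain has at most $2\alpha^*$ members. Among the other coflows, every antichain has at most $2\beta^*$ members. The theorems of Mirsky and Dilworth give $z(P)\le2z^*$.

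By linear programming duality, there are rational weights $\pi_c\ge0$ with $\pi(V)=z^*$ and weight at most one on every chain and every antichain. Choose an integer $K$ such that $K\pi$ is integral. For every integer vector $\xi$ with $0\le\xi\le K\pi$ and $\sum_c\xi_c\le K$, create a link on which each coflow $c$ sends $\xi_c$ packets. Also give each coflow one packet on a private link. Then $\Delta\le K$ and $T\le K+N$.

Take an optimal schedule, and divide $[0,\OPT]$ into $\lfloor\OPT/K\rfloor+1$ closed intervals of equal length. This length is less than $K$. Let $J$ be one of the intervals, and let $X$ be the set of coflows with $[S_c,C_c]\subseteq J$. Some link carries $\min\{K,K\pi(X)\}$ packets of $X$, so $K\pi(X)\le|J|$.

A coflow that lies in no single interval has a dividing point in $(S_c,C_c)$. The coflows that share such a point form an antichain. Hence
\[
Kz^*\le\OPT+K\lfloor\OPT/K\rfloor\le2\,\OPT.
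\]
Letting $K\to\infty$ gives $\gamma(P)\ge z^*/2\ge z(P)/4$.
\end{proof}

We have $z(P_{k,k})=k$, because fewer than $k$ antichains leave an uncovered coflow in each of the $k$ chains. Adding a common root gives a rooted tree with $\mu=k^2+1$ coflows. So the $\Omega(\sqrt\mu)$ gap of~\cite{SG20} already occurs for rooted trees, if the size of the switch is unrestricted.

For path jobs, $r(c)\le T$, since $r(c)$ is at most the start time of $c$ when its job runs alone. Thus $L\le T+\Delta$, and $\OPT/L$ is unbounded on the orders $P_{k,k}$. Together with Theorem~\ref{thm:esa}, this gives a version of the classification that needs no complexity assumption: $L$ is within a constant factor of $\OPT$ on a hereditary class $\calC$ if and only if $\lambda(\calC)$ is finite.

\section{Proofs of Main Results}
\subsection{Proofs Related to {\WPA}}
\begin{lemma}\label{lem:wpa}
If a labeling with horizon $M$ has $h$-density at most $\sigma$, then {\WPA} returns a feasible schedule of makespan at most $6\sigma hM$. Its running time is polynomial in $h$ and the input size.
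\end{lemma}
\begin{proof}
Removing the last coflow of a chain shows that $a_j(c)\le a_{j+1}(c)$. Since $p_c+g_c=\sum_{j=1}^ha_j(c)$, we obtain
\begin{equation}\label{eq:inside}
h\,a(c)\le p_c\le p_c+g_c\le h\,a_h(c)\le hM.
\end{equation}
This bounds the makespan.

Suppose that $c\prec c'$. Prepending $c$ to a chain that starts at $c'$ shows that $a_{j+1}(c)\le a_j(c')$. Summing over $j=0,\dots,h-1$ gives $p_c+g_c\le p_{c'}$. So every slot of $W_c$ precedes every slot of $W_{c'}$, and the dependencies are respected.

It remains to show that Step 3 never runs out of slots. Suppose that a packet of $c$ is about to be placed. Let $u$ be a coflow, treated earlier, that uses a slot $t\in W_c$. By~\eqref{eq:inside}, the number $t/(6\sigma h)$ lies in both $[a(u),a_h(u)]$ and $[a(c),a_h(c)]$. Since $g_u\le g_c$,
\[
[a(u),a_h(u)]\subseteq[a(c)-g_c,\ a_h(c)+g_c]\cap[0,M].
\]
The same inclusion holds for $u=c$. By~\eqref{eq:density}, all these coflows together, including $c$, have at most $3\sigma g_c$ packets at each port. Other packets therefore block at most $2(3\sigma g_c-1)$ slots of $W_c$ at the two ports of the current packet. As $|W_c|>6\sigma g_c-1$, a free slot exists.

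The values $a_j$ can be computed from the recurrence $a_{j+1}(c)=\min(\{M\}\cup\{a_j(c'):c\prec c'\})$. We store busy periods as intervals. Placing a flow creates at most two new endpoint values, namely the beginning of its window and its completion time. Hence the running time is polynomial even for binary flow sizes.
\end{proof}

\subsection{Proofs Related to {\ESA}}\label{sec:pfesa}
Both makespan algorithms use narrowness only through the following weighted Tur\'an-type argument.

\begin{lemma}\label{lem:key}
In a $(k,\ell)$-narrow order, take a nonempty finite family of chains $Q_i$ of $\ell+1$ coflows. Let $Q_i$ have first coflow $u_i$, last coflow $v_i$ and weight $\omega_i\ge0$, and let $W=\sum_i\omega_i$.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item For some $j$, $\ \sum_{i:\,u_i\prec v_j}\omega_i\ge W/(2k)$.
\item For some $i$, $\ \sum_{j:\,u_i\prec v_j}\omega_j\ge W/(2k)$.
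\end{enumerate}
\end{lemma}
\begin{proof}
Part (b) is part (a) for the reversed order. For (a), we may assume that $W>0$ and discard the chains of weight zero.

Draw an arc $i\to j$ if $u_i\prec v_j$. Every index has a loop. If $Q_i$ and $Q_j$ are not parallel, then a coflow of one strictly precedes a coflow of the other. This also holds when they intersect, since each has at least two members. In that case $i\to j$ or $j\to i$.

Let $D=\max_j\sum_{i\to j}\omega_i$. For every nonempty set $R$ of indices,
\[
\sum_{i\in R}\omega_i\sum_{\substack{j\in R\\ i\to j}}\omega_j
=\sum_{j\in R}\omega_j\sum_{\substack{i\in R\\ i\to j}}\omega_i
\le D\sum_{j\in R}\omega_j .
\]
So for some $i\in R$, the out-neighbors of $i$ in $R$ have total weight at most $D$. Starting with all indices, repeatedly select such an $i$ and delete it together with its in-neighbors and out-neighbors. Each round deletes weight at most $2D$. The selected chains are pairwise parallel, so there are at most $k$ rounds. Hence $W\le2kD$.
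\end{proof}

\begin{lemma}\label{lem:lb}
The map $r$ is a labeling with horizon $L$. Every feasible schedule has $S_c\ge r(c)$ for all $c$, and makespan at least $L$. Moreover, for any $X\subseteq V$ and any $x$, if $Y=\{u\in X:r(u)\ge x\}$ is nonempty, then
\begin{equation}\label{eq:F}
\Delta(Y)\le F(X)-x.
\end{equation}
\end{lemma}
\begin{proof}
The values of $F$ are integers, and $F(X)\ge r(v)$ for every $v\in X$. This proves the first claim.

Suppose that $S_u\ge r(u)$ for all $u\in X$. For each $v\in X$, the coflows $u\in X$ with $r(u)\ge r(v)$ are served entirely after time $r(v)$. So some coflow of $X$ completes at time $F(X)$ or later. The second claim follows by induction in topological order.

For~\eqref{eq:F}, take $v\in Y$ with the least $r(v)$ in the definition of $F(X)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:esa}]
By Lemmas~\ref{lem:wpa} and~\ref{lem:lb}, it suffices to show that $r$ has $\ell$-density at most $2k$. Let $X=X_\ell(x,y)$ be nonempty. If $y=L$, then~\eqref{eq:F} applied to $V$ gives $\Delta(X)\le y-x$.

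Now let $y<L$. Every $c\in X$ starts a chain of $\ell+1$ coflows whose last member $v_c$ has $r(v_c)\le y$. Fix a port $i$, and give this chain weight $d_i^c$. By Lemma~\ref{lem:key}(a), there is a $c\in X$ with
\[
\frac1{2k}\sum_{u\in X}d_i^u\le\sum_{u\in X,\ u\prec v_c}d_i^u\le r(v_c)-x\le y-x.
\]
The middle inequality is~\eqref{eq:F} applied to the predecessors of $v_c$. This proves~\eqref{eq:density} with $\sigma=2k$.
\end{proof}

\subsection{Proofs Related to {\GSA}}\label{sec:pfgsa}
For an up-set $U$, let $U^+$ be the set of last members of the chains of $\ell+1$ coflows that start in $U$. Then $U^+\subseteq U$, and the operation $U\mapsto U^+$ preserves inclusion.

\begin{lemma}\label{lem:cover}
For every up-set $U$ of a $(k,\ell)$-narrow order, some $B\in\calB$ satisfies $U^+\subseteq B\subseteq U$.
\end{lemma}
\begin{proof}
Choose generators in $U$ greedily. Let $R$ be the part of $U^+$ that is not yet covered. For each $v\in R$, take a chain of $\ell+1$ coflows from $U$ to $v$, with weight one. By Lemma~\ref{lem:key}(b), some coflow of $U$ precedes at least $|R|/(2k)$ members of $R$. Add it as a generator. After $\nu$ steps, at most $Ne^{-\nu/(2k)}<1$ members remain uncovered. The generated up-set lies in $U$ because $U$ is an up-set.
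\end{proof}

\begin{lemma}\label{lem:exists}
In Step 2 of {\GSA}, $\sigma_0\le2\,\OPT/M$.
\end{lemma}
\begin{proof}
Fix an optimal schedule, and let $q=2\,\OPT/M$. There are $M/2+1$ multiples of $q$ in $[0,\OPT]$, and at most $N\le M/2$ start times. So we can choose real numbers $0=\tau_0<\dots<\tau_M=\OPT$ that include all of them. Consecutive numbers differ by at most $q$. The up-sets $A_t=\{c:S_c\ge\tau_t\}$ decrease from $A_0=V$ to $A_M=\varnothing$.

We first find a nested sequence with $U_t\in\calU_t$ and
\begin{equation}\label{eq:sandwich}
A_t^+\subseteq U_t\subseteq A_t\quad\text{for all }t.
\end{equation}
This holds for $t=0$ and $t=M$. Follow the recursion of Step 1. Suppose that $U_x\supseteq U_y$ satisfy~\eqref{eq:sandwich} and that $\textsf{Expand}(x,y,U_x,U_y)$ is called, with midpoint $t$. Take $B$ from Lemma~\ref{lem:cover} for $A_t$, and put $U_t=(B\cap U_x)\cup U_y$. Then $U_x\supseteq U_t\supseteq U_y$. We have $U_t\subseteq A_t$, because $B\subseteq A_t$ and $U_y\subseteq A_y\subseteq A_t$. We have $A_t^+\subseteq U_t$, because $A_t^+\subseteq B$ and $A_t^+\subseteq A_x^+\subseteq U_x$. The call adds $U_t$ to $\calU_t$ and makes the two calls needed to continue.

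Let $a$ be the labeling of this sequence, and let $c\in X_{\ell+1}(x,y)$. Then $c\in U_x\subseteq A_x$, so $S_c\ge\tau_x$. We claim that $C_c\le\tau_y$. This is clear if $y=M$. Otherwise there is a chain $c\prec c_1\prec\dots\prec c_{\ell+1}$ with $c_{\ell+1}\notin U_{y+1}$. By~\eqref{eq:sandwich}, $c_{\ell+1}\notin A_{y+1}^+$, and hence $c_1\notin A_{y+1}$. Thus $S_{c_1}<\tau_{y+1}$. Since $S_{c_1}$ is one of the numbers $\tau_t$, we get $C_c\le S_{c_1}\le\tau_y$.

So the optimal schedule serves all of $X_{\ell+1}(x,y)$ between $\tau_x$ and $\tau_y$. Therefore $\Delta(X_{\ell+1}(x,y))\le\tau_y-\tau_x\le q(y-x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gsa}]
Every interval $[x,y]\subseteq[0,M]$ with integer endpoints $x<y$ lies in the interval of a test pair of length at most $4(y-x)$. Indeed, if $y-x>M/2$, use $(0,M)$. Otherwise, take the least $s$ with $2^s\ge y-x$, and $j=\min\{\lfloor x/2^s\rfloor,M/2^s-2\}$. The sets $X_{\ell+1}(x,y)$ grow with the interval, and the pairs $(t,t)$ are tested directly. So the labeling of Step 2 has $(\ell+1)$-density at most $4\sigma_0$. By Lemmas~\ref{lem:wpa} and~\ref{lem:exists}, the makespan is at most
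\[
24\sigma_0(\ell+1)M\le48(\ell+1)\OPT.
\]

For the running time, note that $|\calB|\le(N+1)^\nu$. Step 1 makes $O((2|\calB|)^{\log_2M})=N^{O(k\log^2N)}$ calls, and this also bounds the lengths of the lists.

Step 2 is a dynamic program that chooses $U_0,U_1,\dots$ in order. For $y<M$, the set $X_{\ell+1}(x,y)$ consists of the members of $U_x$ that start a chain of $\ell+2$ coflows ending outside $U_{y+1}$. For $y=M$, it equals $U_x$. After choosing $U_t$, it is thus enough to remember $U_x$ for the test pairs with $x\le t\le y$. There are at most three such pairs for each $s$, besides $(t,t)$. So a state consists of $O(\log N)$ list entries, and there are $N^{O(k\log^3N)}$ states.

A transition chooses $U_{t+1}\subseteq U_t$. Its cost is the least $\sigma$ that satisfies the tests ending at $t$, or infinity if there is none. A final transition evaluates the tests ending at $M$. Step 2 then asks for a path through the states that minimizes the largest transition cost. Such a path can be found in time polynomial in the number of states and the input size.
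\end{proof}

\subsection{Proofs Related to Weighted Completion Time and the Classification}\label{sec:pfw}
\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
Lemma~\ref{lem:lb}, applied to one job, shows that~\eqref{eq:lp2} is valid. So $\sum_jw_j\tilde C_j$ is at most the optimum. Also $\tilde C_j\ge L_j\ge1$, so every job belongs to a group.

Let $D$ be the load of $\calJ_b$ on a port. Constraint~\eqref{eq:lp1} gives $2^bD\ge D^2/2$, so $D\le2^{b+1}$. The value $r(c)$ depends only on the job $j$ that contains $c$, and $r(c)\le L_j\le2^b$ for $j\in\calJ_b$. Hence the bound $L$ of the group is at most $3\cdot2^b$.

The group is $(k,\ell)$-narrow, so {\ESA} schedules it in at most $36k\ell\,2^b$ slots. It starts no earlier than its release times, which are at most $2^b$. It ends by time $36k\ell\,2^{b+1}$, when the next group starts. Every $j\in\calJ_b$ therefore completes by $144k\ell\,\tilde C_j$. This proves the first claim.

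For the second claim, let $C_j^*$ be the completion times in an optimal schedule, and let $\alpha=48(\ell+1)$. Consider the permutation that sorts the deep jobs by $C_j^*$. The prefix ending at $j$ is released by time $C_j^*$, and its optimal makespan is at most $C_j^*$. Take the least $b$ with $2^b\ge\alpha C_j^*$. By Theorem~\ref{thm:gsa}, the prefix selected in round $b$ contains $j$. So $j$ completes by $2^{b+1}<4\alpha C_j^*$.

By the first claim, the schedule of the other jobs costs at most $144\ell\le4\alpha$ times their contribution to the optimum. Interleaving the two schedules at most doubles each completion time, so the ratio is $8\alpha=384(\ell+1)$. There are at most $N^k$ permutations, which gives the time bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
If $\ell\ge2$ is an integer with $\ell\le\lambda$, then heredity gives $P_{n,\ell}\in\calC$ for every $n$. Parts (a) and (c) follow from Theorem~\ref{thm:hard}.

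If $\lambda<\infty$, then $P_{k+1,\lambda+1}\notin\calC$ for some $k\ge1$. By heredity, every order in $\calC$ is $(k,\lambda)$-narrow. Since $k$ depends only on $\calC$, part (b) follows from Theorems~\ref{thm:esa}, \ref{thm:gsa} and~\ref{thm:weighted}.
\end{proof}

\section{Conclusion}
Unless P${}={}$NP, a hereditary class of dependency graphs admits constant-factor coflow scheduling exactly when it excludes some collection of parallel paths. The parallel depth $\lambda$ of the class gives the best quasi-polynomial-time ratio up to an absolute constant, unless NP has quasi-polynomial-time algorithms. A different parameter, the cochromatic number, governs the load and critical-path bounds.

Our polynomial-time ratio also depends on the number $k$ of long parallel chains. We do not know whether ratio $O(\lambda)$, with an absolute constant, can be attained in polynomial time on every hereditary class of finite parallel depth. The constants have not been optimized, and the algorithms have not been evaluated on traffic traces.

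\end{document}
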